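\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}

\title{Stability of Least-squares Quasiconformal Maps via Cramer's Rule:\\ A Short Proof and the Exact Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least-squares quasiconformal (LSQC) method computes a free-boundary map of a triangular mesh from a Beltrami field $\mu$ and two pinned vertices. The main stability theorem of Xu and Lui states that this map is a Lipschitz function of $\mu$ on each ball $\|\mu\|_\infty\le L<1$. We prove the estimate in a few lines, together with smoothness and the derivative bounds, on every ball where the minimizer is unique. Uniqueness was thought to be automatic, but it is not. It holds exactly when $L$ is below a threshold $\Lambda$ determined by the mesh and the pins, and above $\Lambda$ the minimizers are unbounded whenever the pins have distinct images. A half-plane argument gives $\Lambda\ge\sin(\pi/2m)$ when a chain of $m$ faces covers the segment between the pins. Thus $\Lambda=1$ for adjacent pins, whereas $\Lambda=1/2$ for opposite corners of a hexagon with six faces. We also show that the Lipschitz constant must depend on the mesh. The theorem is therefore false as literally stated, and our proof covers every mesh, pair of pins and radius for which it is true.
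\end{abstract}

\section{Introduction}

In surface parameterization and registration, the shape of the target domain is often one of the unknowns. One way to handle this is to optimize over the local distortion of the map and to recover the map itself by least squares. Such a scheme is reliable only if the recovered map responds in a controlled way to changes in the distortion.

Let $\Omega\subset\C$ be a triangulated polygon and let $\mu$ be a facewise constant field with $\|\mu\|_\infty<1$. Given distinct vertices $p_1,p_2$ and targets $q_1,q_2\in\C$, the LSQC problem is
\begin{equation}\label{eq:problem}
 \min_f\ \frac12\int_\Omega|f_{\bar z}-\mu f_z|^2\,dA
 \qquad\text{subject to } f(p_1)=q_1,\ f(p_2)=q_2,
\end{equation}
where $f$ is continuous and affine on each face. Xu and Lui \cite[Theorem 2]{XL} state that, on a $\kappa$-shape-regular triangulation of the unit disk and for any $L<1$, the unique minimizer $f^\mu$ satisfies
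\begin{equation}\label{eq:lip}
 \|f^\mu-f^\nu\|_2\le C\,\|\mu-\nu\|_\infty
 \qquad\text{whenever }\|\mu\|_\infty,\|\nu\|_\infty\le L .
\end{equation}
Here $\|\cdot\|_2$ is the Euclidean norm of the vertex values, and $C$ is said to depend on $L$, $\kappa$ and the pinning data.

Two parts of this statement cannot be kept. The minimizer need not be unique, and \eqref{eq:lip} can then fail for every $C$. Moreover, $C$ cannot be chosen independently of the mesh. Section~\ref{sec:sharp} gives counterexamples to both. What we prove is the theorem for a fixed mesh, under the sole hypothesis that the unique minimizers it refers to exist.

\paragraph{Related work.}
The argument in \cite{XL}, which is the only earlier one known to us, has an algebraic part and an analytic part.

\paragraph{(A) Rank of the LSQC system.}
Qiu, Lam and Lui \cite{QLL} introduced a weighted LSQC energy, extending the least squares conformal maps of L\'evy et al.\ \cite{LPRM}. They adapted an induction over the mesh from \cite{LPRM} to argue that any two pins give a system of full rank \cite[Proposition 2.14]{QLL}. The assertion reappears in \cite[Proposition 1]{XL} and \cite[Proposition 4.4]{XL2}. The induction is valid for adjacent pins, but not in general (Remark~\ref{rem:gap}).

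\paragraph{(B) Perturbation of least-squares solutions.}
Continuity and differentiability of least-squares solutions at constant rank are classical; see Hanson and Lawson \cite{HL}, Golub and Pereyra \cite{GP}, and Wedin \cite{We}. Xu and Lui derive \eqref{eq:lip} from four lemmas that estimate the matrices and right-hand sides of the real LSQC system. They then obtain differentiability from the implicit function theorem, a derivative bound from a second series of estimates, and $H^1$ bounds from a fifth lemma.

\paragraph{\textit{Methodology}}
The normal equations of \eqref{eq:problem} are polynomial in the real and imaginary parts of $\mu$. By Cramer's rule, $f^\mu$ is a rational function of these variables. A rational function with no pole on a compact convex set is Lipschitz there, so no matrix needs to be estimated. This device is standard linear algebra.

To exclude poles, we use the known fact that $\mu$ fixes the image of each face up to similarity \cite{PS,QLL}. We bound the rotation from one face to the next and show that the increments of a solution between the pins lie in an open half-plane. This last step is borrowed from the proof of the Noshiro--Warschawski univalence criterion \cite{No,Wa}; see \cite{IKO} for quasiregular analogues. None of the cited results is needed in our proofs.

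\paragraph{\textit{Contributions}}
\begin{enumerate}
\item \textbf{One short proof of stability and differentiability.} Theorem~\ref{thm:main} gives the conclusions of \cite[Theorems 2 and 4, Corollary 3]{XL} at once. It uses neither the five lemmas, nor the implicit function theorem, nor shape regularity.
\item \textbf{A valid uniqueness criterion.} Corollary~\ref{cor:unique} replaces the rank induction. It covers every $L<1$ for adjacent pins, and an explicit range of $L$ for arbitrary pins in the disk.
\item \textbf{Sharpness.} We show that the range of $L$ in Theorem~\ref{thm:main} cannot be enlarged and that the dependence on the mesh cannot be removed.
\end{enumerate}

\paragraph{Roadmap}
Section~\ref{sec:background} sets up the normal equations, and Section~\ref{sec:properties} treats uniqueness. The main theorem is proved in Section~\ref{sec:sensitivity}. The counterexamples, which play no role in that proof, are in Section~\ref{sec:sharp}. Section~\ref{sec:conclusions} concludes.

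\section{Mathematical Background}\label{sec:background}

\subsection{Piecewise Affine Quasiconformal Mappings}

A \emph{mesh} is a finite edge-to-edge triangulation of a set $\Omega\subset\C$ by nondegenerate closed triangles, called faces. A \emph{chain} is a sequence of faces in which consecutive faces share an edge. We assume that any two faces are joined by a chain. This includes the triangulations of the unit disk, for which $\Omega$ is an inscribed polygon.

Let $V_h$ be the complex vector space of continuous maps $\Omega\to\C$ that are real-affine on each face. For $f\in V_h$, the derivatives $f_z=\frac12(f_x-if_y)$ and $f_{\bar z}=\frac12(f_x+if_y)$ are facewise constant. A \emph{Beltrami field} is a facewise constant function $\mu=(\mu_T)$ with $\|\mu\|_\infty=\max_T|\mu_T|<1$. We write
\[
 D_\mu f=f_{\bar z}-\mu f_z,\qquad
 K_L=\{\mu:\|\mu\|_\infty\le L\}\quad(0\le L<1).
\]
The operator $D_\mu$ is complex-linear, and $D_\mu f=0$ is the Beltrami equation.

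\subsection{Discrete Setup and Normal Equations}

Let $V_{h,0}\subset V_h$ consist of the maps that vanish at $p_1$ and $p_2$, and let $\varphi_1,\dots,\varphi_n$ be a basis of it. The maps satisfying the pin constraints are
\[
 f=s+\sum_{j=1}^n x_j\varphi_j,\qquad x\in\C^n,\qquad
 s(z)=q_1+\frac{q_2-q_1}{p_2-p_1}(z-p_1).
\]
Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\Omega)$, linear in its first argument. By orthogonal projection, \eqref{eq:problem} has a minimizer, and $f$ is one exactly when $D_\mu f\perp D_\mu V_{h,0}$. In coordinates this reads
\begin{equation}\label{eq:normal}
 N(\mu)x=c(\mu),\qquad
 N_{jk}(\mu)=\langle D_\mu\varphi_k,D_\mu\varphi_j\rangle,\qquad
 c_j(\mu)=-\langle D_\mu s,D_\mu\varphi_j\rangle .
\end{equation}
Since $N(\mu)$ is a Gram matrix, the following conditions are equivalent: the minimizer is unique; $\det N(\mu)\ne0$; no nonzero $g\in V_{h,0}$ satisfies $D_\mu g=0$.

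\begin{definition}
A Beltrami field $\mu$ is \emph{regular} if these conditions hold, and its minimizer is then denoted by $f^\mu$. Otherwise $\mu$ is \emph{singular}. The \emph{threshold} $\Lambda$ is the infimum of $\|\mu\|_\infty$ over all singular fields, with $\Lambda=1$ if there are none.
\end{definition}

If $\Lambda<1$, the infimum is attained because $\det N$ is continuous. Hence the minimizer is unique for all $\mu\in K_L$ if and only if $L<\Lambda$. Geometrically, $\Lambda$ measures how much distortion a nonconstant piecewise affine map needs in order to send both pins to the same point.

\section{Properties of the Discrete Beltrami Equation}\label{sec:properties}

To prove uniqueness, we must show that nonconstant solutions of the Beltrami equation separate the pins.

\begin{proposition}\label{prop:turn}
Let $\mu\in K_L$, and let $g\in V_h$ be nonconstant with $D_\mu g=0$.
\begin{enumerate}
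\item[(a)] The derivative $g_z$ is nonzero on every face.
\item[(b)] If a chain of $m$ faces covers the segment $[p_1,p_2]$ and $L<\sin\frac{\pi}{2m}$, then $g(p_1)\ne g(p_2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For distinct points $z$ and $z+e$ of a face $T$,
\begin{equation}\label{eq:increment}
 g(z+e)-g(z)=e\,g_z|_T\,\bigl(1+\mu_T\,\bar e/e\bigr).
\end{equation}
The last factor lies within distance $L$ of $1$. It is therefore nonzero, with argument in $[-\theta,\theta]$, where $\theta=\arcsin L$. Apply \eqref{eq:increment} to an interior edge from both sides. It shows that crossing the edge multiplies $g_z$ by a nonzero number with argument in $[-2\theta,2\theta]$.

If $g_z$ vanished on one face, it would thus vanish on all of them. So would $g_{\bar z}=\mu g_z$, and $g$ would be constant. This proves (a).

For (b), the values of $g_z$ along the chain have arguments in an interval of length $2(m-1)\theta$. Cut $[p_1,p_2]$ into subsegments, each contained in a face of the chain. They all have the same direction. By \eqref{eq:increment}, the increments of $g$ over them are nonzero and have arguments in an interval of length $2m\theta<\pi$. They lie in an open half-plane bounded by a line through $0$, and so does their sum $g(p_2)-g(p_1)$.
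\end{proof}

\begin{corollary}\label{cor:unique}
\leavevmode
\begin{enumerate}
\item[(a)] If a chain of $m$ faces covers $[p_1,p_2]$, then $\Lambda\ge\sin\frac{\pi}{2m}$. In particular, $\Lambda=1$ for pins joined by an edge, and $\Lambda>0$ for any pins in a triangulation of the disk.
\item[(b)] A Beltrami field $\mu$ is regular if $D_\mu f=0$ for some $f\in V_h$ with $f(p_1)\ne f(p_2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
A nonzero element of $V_{h,0}$ is nonconstant and takes equal values at the pins, so (a) follows from Proposition~\ref{prop:turn}(b). For (b), let $g\in V_{h,0}$ satisfy $D_\mu g=0$. By Proposition~\ref{prop:turn}(a), we can choose $\alpha\in\C$ with $(g-\alpha f)_z=0$ on one face, and $g-\alpha f$ is then constant. Its values at the pins force $\alpha=0$, and hence $g=0$.
\end{proof}

\section{Sensitivity and differentiability of the LSQC minimizer}\label{sec:sensitivity}

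\begin{theorem}\label{thm:main}
Fix a mesh, distinct vertices $p_1,p_2$, and targets $q_1,q_2$.
\begin{enumerate}
\item The regular fields form an open set, on which $\mu\mapsto f^\mu$ is real-analytic.
\item Suppose that the minimizer is unique for every $\mu\in K_L$, that is, $L<\Lambda$. Then for each seminorm $\|\cdot\|$ on $V_h$ there is a constant $C$ such that
\[
 \|f^\mu-f^\nu\|\le C\,\|\mu-\nu\|_\infty,\qquad
 \|df^\mu[\dot\mu]\|\le C\,\|\dot\mu\|_\infty
\]
for all $\mu,\nu\in K_L$ and all directions $\dot\mu$. Here $df^\mu$ is the Fr\'echet derivative with respect to $\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $D_\mu$ is affine in $\mu$, the entries of $N(\mu)$ and $c(\mu)$ in \eqref{eq:normal} are polynomials in the variables $\operatorname{Re}\mu_T$ and $\operatorname{Im}\mu_T$. The regular set, given by $\det N(\mu)\ne0$, is therefore open. On it, Cramer's rule expresses each $x_j$ as a polynomial divided by $\det N(\mu)$. This proves the first assertion.

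If the compact set $K_L$ consists of regular fields, then by continuity
\[
 C=\max\bigl\{\|df^\mu[\dot\mu]\| : \mu\in K_L,\ \|\dot\mu\|_\infty\le1\bigr\}
\]
is finite. As $K_L$ is convex,
\[
 \|f^\mu-f^\nu\|\le\int_0^1\bigl\|df^{\nu+t(\mu-\nu)}[\mu-\nu]\bigr\|\,dt\le C\,\|\mu-\nu\|_\infty .\qedhere
\]
\end{proof}

Taking the norm $\|\cdot\|_2$ gives \eqref{eq:lip} and the derivative bound of \cite[Theorem 4]{XL}. Taking the $H^1$ seminorm gives \cite[Corollary 3]{XL}. By Corollary~\ref{cor:unique}(a), all of these hold for every $L<1$ when the pins are adjacent, and for $L<\sin\frac{\pi}{2m}$ when a chain of $m$ faces covers the segment between them.

\begin{remark}
The first assertion is useful beyond the threshold. By Corollary~\ref{cor:unique}(b), the field of every orientation-preserving homeomorphism in $V_h$ is regular, whatever the pins. In particular $\det N(0)\ne0$. The singular fields thus lie in the zero set of a nonzero polynomial, and almost every field is regular.
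\end{remark}

\begin{remark}
The same proof works with more than two pins: let $V_{h,0}$ consist of the maps vanishing at all pins, and let $s\in V_h$ be any map with the prescribed values. Additional pins shrink $V_{h,0}$, so they cannot lower $\Lambda$.
\end{remark}

\section{Sharpness results}\label{sec:sharp}

We now examine the two restrictions in Theorem~\ref{thm:main}. As in \cite{XL}, a mesh is \emph{$\kappa$-shape-regular} if $h_T\le\kappa r_T$ for every face $T$, where $h_T$ is the perimeter and $r_T$ is the inradius. A face has area $r_Th_T/2$, sides of length at most $h_T/2$, and altitudes of length at least $2r_T$. Its barycentric coordinates $b_0,b_1,b_2$ and each of its angles $\vartheta$ therefore satisfy
\begin{equation}\label{eq:shape}
 |(b_j)_z|=|(b_j)_{\bar z}|\le\frac1{4r_T},\qquad \sin\vartheta\ge\frac4\kappa .
\end{equation}
In particular, $\kappa\ge4$.

\subsection{The range of $L$}

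For $\Lambda\le L<1$, the ball $K_L$ contains a field whose minimizer is not unique. Discarding the singular fields does not restore \eqref{eq:lip}.

\begin{proposition}\label{prop:blowup}
If $q_1\ne q_2$ and $\Lambda<L<1$, then $f^\mu$ is unbounded on the regular fields in $K_L$. Consequently \eqref{eq:lip} fails for every $C$.
\end{proposition}

\begin{proof}
Choose $\mu$ with $\|\mu\|_\infty<L$ and a nonzero $g\in V_{h,0}$ with $D_\mu g=0$. By Proposition~\ref{prop:turn}(a), $g_z$ vanishes on no face. For large $t>0$, put
\[
 f_t=s+tg,\qquad \mu_t=\frac{t\,g_{\bar z}}{s_z+t\,g_z}.
\]
Then $D_{\mu_t}f_t=0$ and $f_t(p_j)=q_j$. As $t\to\infty$ we have $\mu_t\to\mu$, so eventually $\mu_t\in K_L$. By Corollary~\ref{cor:unique}(b), $\mu_t$ is regular. Since $f_t$ has zero energy, $f^{\mu_t}=s+tg$, which is unbounded.
\end{proof}

\begin{example}[six equilateral triangles]\label{ex:hexagon}
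Let $\omega=e^{i\pi/3}$. Take the faces $(0,\omega^k,\omega^{k+1})$, $k=0,\dots,5$, and the pins $\pm1$. Let $g\in V_h$ agree with $z^2$ at the vertices. On the face $(0,1,\omega)$,
\[
 g(z)=\frac{2\omega^2z+\bar z}{i\sqrt3},
\]
as one checks at the three corners. Since $g(\omega z)=\omega^2g(z)$, the field $\mu=g_{\bar z}/g_z$ has modulus $1/2$ on all six faces. It is singular, because $g-1$ is a nonzero element of $V_{h,0}$ and $D_\mu(g-1)=0$. Thus $\Lambda\le1/2$. The three upper faces form a chain covering $[-1,1]$, so Corollary~\ref{cor:unique}(a) gives $\Lambda\ge\sin(\pi/6)$. Hence $\Lambda=1/2$, and the bound in that corollary is attained.
\end{example}

\begin{remark}\label{rem:gap}
Example~\ref{ex:hexagon} contradicts the full-rank assertions in \cite{QLL,XL,XL2}; the positive face weights in \cite{QLL} do not change the kernel. The induction adds one face at a time and shows that full column rank is preserved. If no face contains both pins, however, the first face gives one complex equation in at least two unknowns, so the induction has no base case.
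\end{remark}

Refinement does not help. For fixed $\kappa$ and fixed pins, the threshold tends to zero with the mesh size.

\begin{proposition}\label{prop:fine}
On a $\kappa$-shape-regular mesh with $h=\max_Th_T$,
\[
 \Lambda\le\frac{\pi\kappa h}{2\,|p_2-p_1|}.
\]
\end{proposition}

\begin{proof}
Put $\lambda=2\pi i/(p_2-p_1)$ and $\varepsilon=|\lambda|\kappa h/8$. The claim is that $\Lambda\le2\varepsilon$, so we may assume $\varepsilon<1/2$. Let $g\in V_h$ agree with $e^{\lambda(z-p_1)}$ at the vertices. Then $g-1\in V_{h,0}$. On a face $T$ with vertices $z_0,z_1,z_2$, set $w_j=\lambda(z_j-z_0)$, so that
\[
 g(z)=g(z_0)\bigl(1+\lambda(z-z_0)+R(z)\bigr),\qquad
 R=\sum_{j=1}^2(e^{w_j}-1-w_j)\,b_j .
\]
We have $|w_j|\le|\lambda|h_T/2\le4\varepsilon/\kappa\le1$, and hence $|e^{w_j}-1-w_j|\le|w_j|^2$. By \eqref{eq:shape}, both $|R_z|$ and $|R_{\bar z}|$ are at most $|\lambda|^2h_T^2/(8r_T)\le\varepsilon|\lambda|$. Therefore $g_z\ne0$, and $g_{\bar z}/g_z$ is a singular field of norm at most $\varepsilon/(1-\varepsilon)\le2\varepsilon$.
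\end{proof}

\subsection{Dependence of the constant on the mesh}

Even when $\Lambda=1$, the data $L,\kappa,p_j,q_j$ do not control the constant in \eqref{eq:lip}.

\begin{example}\label{ex:constant}
Start with the mesh of Example~\ref{ex:hexagon}, now with $p_1=q_1=0$ and $p_2=q_2=1$. Let $\Delta_j$ be the face $(0,1,\omega)$ scaled by $2^{-j}$ about its centroid. For $0\le j<k$, divide the ring between $\Delta_j$ and $\Delta_{j+1}$ into three congruent trapezoids and cut each along a diagonal. Keep $\Delta_k$ as a face. Only finitely many triangle shapes occur, so $\kappa$ does not depend on $k$. The pins remain adjacent, so $\Lambda=1$.

Fix $0<L<1$. The constant fields $0$ and $L$ have the zero-energy minimizers $z$ and $(z+L\bar z)/(1+L)$. Their difference has modulus at least $L|\operatorname{Im}z|$. The $3k$ new vertices lie in $\Delta_1$, where $\operatorname{Im}z\ge\sqrt3/12$. Thus \eqref{eq:lip} requires $C\ge\sqrt k/4$, and $k$ is arbitrary.
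\end{example}

In \cite{XL}, the mesh enters the constant through a smallest singular value. Up to normalization, this is
\[
 \sigma=\min\bigl\{\|D_\mu u\|_{L^2}:\mu\in K_L,\ u\in V_{h,0},\ \|u\|_2=1\bigr\},
\]
which is positive exactly when $L<\Lambda$. For completeness, we record an explicit constant in terms of $\sigma$. The computation is the usual residual argument of least-squares perturbation theory, as in \cite{We}.

\begin{proposition}\label{prop:explicit}
On a $\kappa$-shape-regular mesh with $L<\Lambda$, estimate \eqref{eq:lip} holds with
\[
 C=\frac a\sigma\Bigl(1+\frac{2L\kappa}{\sigma}\Bigr),\qquad
 a=\|s_z\|_{L^2}=\operatorname{Area}(\Omega)^{1/2}\,\frac{|q_2-q_1|}{|p_2-p_1|}.
\]
\end{proposition}

\begin{proof}
Let $u\in V_{h,0}$. By \eqref{eq:shape}, $\int_T|u_z|^2\,dA\le\frac{3\kappa}{32}\sum_v|u(v)|^2$, where $v$ runs over the corners of $T$, and at most $\pi\kappa/2$ faces meet at a vertex. With $\gamma=\kappa/\sigma$, it follows that
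\[
 \|u_z\|_{L^2}\le\kappa\|u\|_2\le\gamma\|D_\mu u\|_{L^2}\qquad(\mu\in K_L).
\]
The decomposition $-\nu s_z=D_\nu f^\nu+D_\nu(s-f^\nu)$ is orthogonal, so both summands have norm at most $La$. In particular, $\|f^\nu_z\|_{L^2}\le a+\gamma La$. Now take $u=f^\mu-f^\nu$. Since $D_\mu f^\mu\perp D_\mu u$ and $D_\nu f^\nu\perp D_\nu u$,
\begin{align*}
 \|D_\mu u\|_{L^2}^2=-\langle D_\mu f^\nu,D_\mu u\rangle
 &=\langle D_\nu f^\nu,(\mu-\nu)u_z\rangle+\langle(\mu-\nu)f^\nu_z,D_\mu u\rangle\\
 &\le a(1+2L\gamma)\,\|\mu-\nu\|_\infty\,\|D_\mu u\|_{L^2}.
\end{align*}
The claim follows from $\sigma\|u\|_2\le\|D_\mu u\|_{L^2}$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The LSQC minimizer is a rational function of the Beltrami field. Its smoothness and its Lipschitz stability follow directly on every ball where it is unique. The only obstruction to uniqueness is a nonconstant discrete solution of the Beltrami equation that sends both pins to one point. This never occurs for adjacent pins. For fixed distant pins it occurs at arbitrarily small distortion on sufficiently fine shape-regular meshes. An optimization over a whole ball of Beltrami fields is therefore covered by the stability theorem if it pins the endpoints of an edge, or more generally if its radius stays below $\Lambda$.

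\begin{thebibliography}{99}

\bibitem{GP} Golub, G.H., Pereyra, V.: The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. SIAM J. Numer. Anal. \textbf{10}, 413--432 (1973)

\bibitem{HL} Hanson, R.J., Lawson, C.L.: Extensions and applications of the Householder algorithm for solving linear least squares problems. Math. Comp. \textbf{23}, 787--812 (1969)

\bibitem{IKO} Iwaniec, T., Kovalev, L.V., Onninen, J.: On injectivity of quasiregular mappings. arXiv:0810.3959 (2008)

\bibitem{LPRM} L\'evy, B., Petitjean, S., Ray, N., Maillot, J.: Least squares conformal maps for automatic texture atlas generation. ACM Trans. Graph. \textbf{21}, 362--371 (2002)

\bibitem{No} Noshiro, K.: On the theory of schlicht functions. J. Fac. Sci. Hokkaido Imp. Univ. (I) \textbf{2}, 129--155 (1934--1935)

\bibitem{PS} Porter, R.M., Shimauchi, H.: Numerical solution of the Beltrami equation via a purely linear system. arXiv:1405.7359 (2014)

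\bibitem{QLL} Qiu, D., Lam, K.C., Lui, L.M.: Computing quasiconformal folds. arXiv:1804.03936 (2018)

\bibitem{Wa} Warschawski, S.E.: On the higher derivatives at the boundary in conformal mapping. Trans. Amer. Math. Soc. \textbf{38}, 310--340 (1935)

\bibitem{We} Wedin, P.-\AA.: Perturbation theory for pseudo-inverses. BIT \textbf{13}, 217--232 (1973)

\bibitem{XL} Xu, Z., Lui, L.M.: Free-boundary quasiconformal maps via a least-squares operator in diffeomorphism optimization. arXiv:2511.11679 (2025)

\bibitem{XL2} Xu, Z., Lui, L.M.: Two-chart Beltrami optimization for distortion-controlled spherical bijection with application to brain surface registration. arXiv:2602.01589 (2026)

\end{thebibliography}

\end{document}
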